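# How far does the blessing of dimensionality go? Sharp rates for simplicial interpolation with noise features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simplicial interpolation triangulates the training inputs and fits the labels exactly with a piecewise linear function. Belkin, Hsu and Mitra showed that in dimension $D$ its limiting excess risk is at most $2/(D+2)$ times the noise variance. The rule is inconsistent in every fixed dimension, but the dimension can be raised by appending features of pure noise. We determine how much this can achieve at a given sample size $n$.

For an $\alpha$-smooth regression function of $d$ variables, $0<\alpha\le2$, the best possible excess risk is of order $n^{-\min\{2\alpha/(2\alpha+d),\,1/2\}}$. Thus the unmodified Delaunay rule can be made minimax optimal if and only if $\alpha\le d/2$. When $\alpha<d/4$, iid noise coordinates with rare outliers suffice. For log-concave inputs, which include the convex domains of the original analysis, the best possible order is $1/\log n$. We also obtain fast classification rates under a margin condition.

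## 1 Introduction

A prediction rule can fit noisy labels exactly and still predict well. Belkin, Hsu and Mitra [6] demonstrated this with two schemes. One, a nearest neighbor rule with singular weights, attains the minimax rate. The other is *simplicial interpolation*, which is affine on each simplex of a triangulation of the inputs. For uniform inputs on a simple polytope in $\mathbb R^D$, they bounded the limiting excess risk of the Delaunay version by $2/(D+2)$ times the noise variance. They called this a "blessing of dimensionality".

That bound lets $n$ grow with $D$ fixed, so it does not say how large $D$ can usefully be at a given $n$. The question matters because $D$ is easy to increase: one can append random coordinates that carry no information about the label. Each new coordinate gives the simplices one more vertex over which to average. It also makes the test point more likely to fall outside the convex hull of the sample, where the rule uses no labels. In this paper we find the best possible outcome of this trade-off.

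**Related work.**

- *Simplicial interpolation.* The analyses in [6], [15] and the survey [5] take the dimension to be fixed. We know of no earlier polynomial rate of convergence to the Bayes risk for this rule with noisy labels. Laplace kernel interpolation is also inconsistent in fixed dimension [18].
- *Optimal interpolating rules.* The rules of [6, 7, 9] attain minimax rates by putting singular weights into a local smoother. Simplicial interpolation has no bandwidth and no singular weights.
- *Noise as a regularizer.* In linear regression, many weak noise features act as a ridge penalty [13]; see also [4]. They can also help bagged trees [16]. We take the idea of appending noise from this literature. For convex weights, Ferman [11] showed how idiosyncratic noise spreads out synthetic control weights, and Abadie and L'Hour [1] related penalized synthetic control to Delaunay triangulation. Those estimators may leave a residual in the features. Simplicial interpolation must reproduce every feature exactly, which makes Gaussian noise nearly useless for it.
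- *Random convex hulls.* For many distributions the hull captures a new point only when $n$ is exponential in the dimension [10]. We use the log-concave form of this fact, which follows from [8] and [12].

**What we do.** Let the regression function be an $\alpha$-smooth function of $d$ variables, $0<\alpha\le2$. We keep the rule of [6] unchanged and vary only the distribution of the appended features.

| Appended features | Best worst-case excess risk |
|---|---|
| A bounded number | $\Theta(1)$ |
| Log-concave | $\Theta(1/\log n)$ |
| iid coordinates, for $\alpha<d/4$ | $\Theta(n^{-2\alpha/(2\alpha+d)})$ |
| Arbitrary | $\Theta(n^{-\min\{2\alpha/(2\alpha+d),\,1/2\}})$ |

The lower bounds (Section 3) hold for every triangulation that ignores the labels, and their proofs are short. Our main contribution is the pair of constructions in Section 4. In both, outlying sample points bring the test point into the convex hull while receiving almost no weight. The Delaunay rule pays a cost for using these points, and we design the noise so that this cost penalizes uneven weights on the remaining points.

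The proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Statistical model and notation

Let $X$ be uniform on $[0,1]^d$, let $Y\in[0,1]$, and put $\eta(x)=\mathbb E[Y\mid X=x]$. A *padding* is a probability density on $\mathbb R^m$, for some $m$; it may depend on $n$. Draw $Z$ from it, independently of $(X,Y)$, and set
$$V=(X,Z)\in\mathbb R^D,\qquad D=d+m.$$
The training data $(V_i,Y_i)_{i\le n}$ and the test pair $(V,Y)$ are iid.

Triangulate the convex hull $\widehat C$ of $V_1,\dots,V_n$, using these points as vertices and without looking at the labels. If $V\in\widehat C$, let $W\in\mathbb R^n$ hold the barycentric coordinates of $V$ in a simplex containing it, with zeros for all other sample points. As in [6], define
$$\hat\eta(V)=\sum_iW_iY_i\quad\text{if }V\in\widehat C,\qquad \hat\eta(V)=\tfrac12\quad\text{otherwise}.$$
Then $\hat\eta(V_i)=Y_i$ for all $i$. The excess risk is
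$$\mathcal E=\mathbb E\big(\hat\eta(V)-\mathbb E[Y\mid V]\big)^2 .$$
All our upper bounds use the Euclidean Delaunay triangulation, which is almost surely unique.

We write $\|\cdot\|$ for the Euclidean norm, $v(j)$ for the $j$th coordinate of $v$, and $\mathbf 1$ for the all-ones vector. For a probability vector $w$, let
$$S(w)=\sum_iw_i\|X_i-X\|^2 .$$
The following property of Delaunay triangulations is standard [17].

**Proposition 2.1.** *If $V\in\widehat C$, the Delaunay weights minimize $\sum_iw_i\|V_i-V\|^2$ among probability vectors with $\sum_iw_iV_i=V$. Equivalently, they minimize*
$$\operatorname{cost}(w)=S(w)+\sum_iw_i\|Z_i\|^2 .$$

### 2.2 Smoothness and margin conditions

- *$(A,\alpha)$-smoothness, $0<\alpha\le2$.* For each $x$ there is a vector $b_x$ such that $|\eta(x')-\eta(x)-b_x\cdot(x'-x)|\le A\|x'-x\|^\alpha$ for all $x'$. This covers the Hölder condition of [6] and the usual Hölder classes with $1<\alpha\le2$.
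- *$(B,\beta)$-margin condition.* For all $t>0$, $\mathbb P(|\eta(X)-1/2|\le t)\le Bt^\beta$.

Over $(A,\alpha)$-smooth problems, every estimator has worst-case excess risk at least a constant times $n^{-2\alpha/(2\alpha+d)}$ [19, 20]. Independent noise features do not change this.

Since $\sum_iW_iX_i=X$, linear terms cancel in the bias. By Jensen's inequality, on the event $V\in\widehat C$,
$$\Big|\sum_iW_i\eta(X_i)-\eta(X)\Big|\le A\,S(W)^{\alpha/2},\qquad \operatorname{var}\big(\hat\eta(V)\mid V,V_1,\dots,V_n\big)\le\tfrac14\|W\|^2. \tag{1}$$

Constants $c,C>0$ may change from line to line. They depend only on $d,A,\alpha,B,\beta$ and on the exponent $\gamma$ of Section 4. We take $n$ large in terms of these parameters.

## 3 Limits of the blessing of dimensionality

### 3.1 Arbitrary features

The first bound applies to more than paddings. Here $Z$ may be any random vector that is conditionally independent of $Y$ given $X$, such as a deterministic feature map of $X$. A degenerate sample is triangulated within its affine span.

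**Theorem 3.1.** *Let $Y\in\{0,1\}$ and $\eta(x)=\frac18+\frac{\min(A,1)}{8d}\|x\|^2$. For any such features, in any dimension, and any triangulation that ignores the labels,*
$$\mathcal E\ge\max\Big\{\frac1{16\sqrt{n+1}},\ c\,n^{-4/(4+d)}\Big\}.$$
*If $V$ has a density and $D\le n$, then also*
$$\mathcal E\ge\frac1{32}\Big(\frac1{D+1}+\frac{D+1}{n+1}\Big).$$

This $\eta$ is a polynomial, and it is $(A,\alpha)$-smooth for every $\alpha\le2$. So the rule cannot exploit smoothness beyond $\min(2,d/2)$, whatever features are added.

### 3.2 Log-concave features

In the setting of [6], where the inputs are uniform on a convex set, the limit is much more severe.

**Theorem 3.2.**

1. *Let $V$ have any log-concave density, in any dimension. Let $Y\in\{0,1\}$ with $\mathbb E[Y\mid V]\in[1/8,1/4]$. For every triangulation that ignores the labels, $\mathcal E\ge c/\log n$, where $c$ is an absolute constant.*
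2. *Let $Z$ be uniform on $[0,1/n]^m$ with $m=\lfloor(\log n)/10\rfloor$. If $\eta$ is $(A,\alpha)$-smooth, then Delaunay interpolation has $\mathcal E\le C/\log n$.*

Uniform noise therefore makes the rule consistent, but a polynomial rate requires a distribution that is not log-concave.

## 4 Noise features that give optimal rates

### 4.1 Definition and basic properties

Fix $\gamma>0$ and an integer $k$ with $n^\gamma\le k\le n^{1-\gamma}$. Put
$$h=(k/n)^{1/d}.$$
We define two paddings under which the rule behaves like an average of about $k$ labels within distance about $h$ of $X$. Both involve a large integer $M$, chosen in Proposition 4.1. The random variables in each definition are independent.

**The iid padding.** Here assume also that $k\le n^{1/2-\gamma}$. Let $m=\lceil k^2\log n\rceil$, $p=4(\log n)/n$ and $a=6kh^2/m$. Let $G$ be uniform on $[-1,1]^m$. Let $O$ have iid coordinates, equal to $1$ or $-1$ with probability $p$ each and to $0$ otherwise. Set
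$$Z=M^{-1}G+aM\,O. \tag{2}$$
Each coordinate is thus small uniform noise with a rare outlier.

The mechanism is as follows. A typical test point has $O=0$. Any discrepancy $G-\sum_iw_iG_i$ can be corrected by putting weights of order $M^{-2}$ on outliers. As $M\to\infty$, this adds $a\|G-\sum_iw_iG_i\|_1$ to the cost, and that quantity is close to a constant plus $h^2k\|w\|^2$. The Delaunay weights therefore nearly minimize
$$S(w)/h^2+k\|w\|^2 .$$
Weighted nearest neighbor methods such as [2] minimize criteria of this kind explicitly.

This padding spends about $k^2$ dimensions to average $k$ labels. Matching Theorem 3.1 requires doing so with $O(k)$ dimensions.

**The sparse padding.** Let $s=1+\lceil2/\gamma\rceil$, $m=sk$ and $a=h^2/s$. Split the coordinates into $s$ blocks of size $k$, and draw:

- a *code* $\chi\in\{0,1\}^m$, with one uniformly placed $1$ in each block;
- $U$ uniform on $[0,1/k]^m$;
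- $J$ uniform on $\{1,\dots,m\}$ and $L$ uniform on $[-1,1]$;
- $O\in\{0,1\}$, with $\mathbb P(O=1)=k/n$.

Set $G=\chi+U$ and
$$Z=M^{-2}\big(G+M^Le_J\big)-aM^2\,O\,\mathbf 1. \tag{3}$$

With high probability, each sample code has a $1$ in a coordinate where the test point is nearly zero. A sample point can then receive a large weight only if this excess is cancelled by a point with $O=1$, and cancelling an excess $g$ costs $h^2kg$. The effect is a penalty on $\|w\|_\infty$. The terms $M^Le_J$ fill any deficits at negligible cost. Their sizes are widely spread, so that the test point's own such term is almost always dominated by one in the sample.

To state the common property of the two paddings, put
$$Q=S(W)/h^2+k\|W\|^2,$$
with $Q=\infty$ when $V\notin\widehat C$. Let $T=\min\{h^{-2},\,k/\log^2n\}$. Let $\delta=k^2(\log n)^2/n$ for the iid padding, and $\delta=k/n$ for the sparse padding.

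**Proposition 4.1.** *For either padding there is $C_1=C_1(d,\gamma)$ such that, for all $M\ge M_0(n,k,d,\gamma)$ and all $1\le t\le T$,*
$$\mathbb P(Q>C_1t)\le C\,h\,t^{-(d+1)/2}(2+\log t)^d+C\delta .$$

From now on we fix such an $M$. It does not depend on the distribution of the labels.

### 4.2 Mean squared error

**Theorem 4.2.** *If $\eta$ is $(A,\alpha)$-smooth, then with either padding, Delaunay interpolation satisfies*
$$\mathcal E\le C\Big(\frac1k+\Big(\frac kn\Big)^{2\alpha/d}+\delta\Big).$$

**Corollary 4.3.** *If $\alpha<d/4$, the iid padding with $k=\lceil n^{2\alpha/(2\alpha+d)}\rceil$ attains the minimax rate $n^{-2\alpha/(2\alpha+d)}$.*

**Corollary 4.4.** *For every $d\ge1$ and $0<\alpha\le2$, Delaunay interpolation satisfies*
$$\inf_{\text{paddings}}\ \sup_{(A,\alpha)\text{-smooth problems}}\mathcal E\ \asymp\ n^{-\min\{2\alpha/(2\alpha+d),\ 1/2\}} .$$
*No other triangulation that ignores the labels gives a smaller order.*

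*Remark.* For the sparse padding $D\asymp k$. So the order $1/D$ found in [6] persists at finite $n$ until $D$ reaches $n^{\min\{2\alpha/(2\alpha+d),1/2\}}$, and no padding extends it further.

*Remark.* Deleting the outliers from (2) changes the padding by at most $2mp=o(1)$ in total variation. The inputs then become uniform on a box, and by (5) below the test point falls outside the hull with probability tending to one.

### 4.3 Classification risk

For binary labels, let $\hat f=\mathbb 1\{\hat\eta>1/2\}$ and $f^*=\mathbb 1\{\eta>1/2\}$.

**Theorem 4.5.** *Suppose $\eta$ satisfies the $(A,\alpha)$-smoothness and $(B,\beta)$-margin conditions, with $\alpha\beta\le1$ and $\alpha(1+\beta)\le d$. With the sparse padding and $k=\lceil n^{2\alpha/(2\alpha+d)}\rceil$,*
$$\mathbb P(\hat f(V)\ne Y)-\mathbb P(f^*(X)\ne Y)\le C\,n^{-\alpha(1+\beta)/(2\alpha+d)} .$$

This is the rate that Audibert and Tsybakov [3] proved optimal under their strong density assumption.

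## 5 Discussion and connections

Belkin, Hsu and Mitra proposed simplicial interpolation as a tractable model of methods that fit data by solving linear systems, such as kernel machines. Our results support the analogy: as in minimum norm linear regression, irrelevant directions can do all the work of a smoothing parameter. The nearest neighbor rule has no such property. Its prediction is a single noisy label, whatever features are added.

The results have some limitations. The paddings are tuned to $n$ and $\alpha$ through $k$, and we obtain $M$ by a limiting argument, without an explicit bound. Interpolation takes place in the padded space, where each test point receives fresh noise. The $n^{-1/2}$ and $1/\log n$ lower bounds use the convention of [6] outside the hull. Their proofs also apply if one predicts the nearest label there, but not if one switches to a smoothing method.

We do not know whether paddings with independent coordinates can attain the minimax rate throughout the range $d/4\le\alpha\le d/2$.

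## A Proofs

We use twice the following consequence of the separation theorem: if a finite set meets every orthant centered at $v$, then $v$ lies in its convex hull.

### A.1 Proof of Proposition 2.1

Let $o$ and $R$ be the circumcenter and circumradius of a Delaunay simplex containing $V$. No sample point lies strictly inside this sphere. So for every feasible $w$,
$$\sum_iw_i\|V_i-V\|^2=\sum_iw_i\|V_i-o\|^2-\|V-o\|^2\ge R^2-\|V-o\|^2,$$
with equality for $W$. The left side equals $\operatorname{cost}(w)-\|Z\|^2$. ∎

### A.2 Proof of Theorem 3.1

Let $\mathcal R$ be the conditional mean of $(\hat\eta(V)-\eta(X))^2$ given all the inputs. We have $\eta\in[1/8,1/4]$, so every label has conditional variance at least $7/64$. Hence
$$\mathcal R\ge\tfrac1{16}\ \text{ if }V\notin\widehat C,\qquad \mathcal R\ge\tfrac1{16}\|W\|^2\ \text{ if }V\in\widehat C. \tag{4}$$

Let $r$ be the dimension of the polytope $P=\operatorname{conv}(V,V_1,\dots,V_n)$. The vector $W$ is supported on affinely independent points, so $\|W\|^2\ge1/(r+1)$. Thus $16\mathcal E\ge\mathbb E[1/(r+1)]$.

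If $V$ is a vertex of $P$, then either $V\notin\widehat C$ or $W$ is supported on one point. In both cases $\mathcal R\ge1/16$. Since $P$ has at least $r+1$ vertices and the $n+1$ inputs are exchangeable, $16\mathcal E\ge\mathbb E[(r+1)/(n+1)]$. Adding the two bounds gives
$$32\,\mathcal E\ge\mathbb E\Big[\frac1{r+1}+\frac{r+1}{n+1}\Big]\ge\frac2{\sqrt{n+1}} .$$
If $V$ has a density and $D\le n$, then $r=D$ almost surely, which gives the last assertion of the theorem.

For the remaining bound, note that on $\{V\in\widehat C\}$ the bias is exactly $\min(A,1)S(W)/(8d)$. Let $\ell=n^{-1/(4+d)}$, and let $N$ count the $X_i$ within distance $\ell$ of $X$. By Markov's inequality, with probability at least $1/2$,
$$N\le2n(2\ell)^d=2^{d+1}\ell^{-4}.$$
On this event there are three cases.

- If $V\notin\widehat C$, then $\mathcal R\ge1/16$.
- If $S(W)>\ell^2/2$, the squared bias is at least $c\ell^4$.
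- Otherwise these $N$ points carry at least half of the weight, so $\|W\|^2\ge1/(4N)$.

In each case $\mathcal R\ge c\ell^4$. ∎

### A.3 Proof of Theorem 3.2

*Part 1.* Let $\mu$ be the law of $V$, and let $\varphi(v)$ be the infimum of $\mu(H)$ over half-spaces $H$ containing $v$. Theorem 1.1 of [8] states that $\mathbb E\varphi(V)\le\exp(-cD/L_\mu^2)$ for log-concave $\mu$ and $D\ge D_0$. Here $L_\mu$ is the isotropic constant, and $c,D_0$ are absolute. By [12, Theorem 1.2 and (6)], $L_\mu$ is bounded by an absolute constant.

If $V\in\widehat C$, every half-space containing $V$ contains a sample point. Therefore, for $D\ge D_0$,
$$\mathbb P(V\in\widehat C)\le n\,\mathbb E\varphi(V)\le ne^{-cD}. \tag{5}$$
If $D\ge C\log n$, this is at most $1/2$, and (4) gives $\mathcal E\ge1/32$. Otherwise (4) gives $\mathcal E\ge1/(16(D+1))\ge c/\log n$.

*Part 2.* Let $\tau_j$ be the distance from $V(j)$ to the nearer end of its range, divided by the length of that range. The $\tau_j$ are iid uniform on $[0,1/2]$. Put $\ell=n^{-1/(2d)}$.

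Given $V$, a sample point lies in a prescribed orthant at $V$ and satisfies $\|X_i-X\|_\infty\le\ell$ with probability at least $\ell^d\prod_{j\le D}\tau_j$. We have $e^{-u}\le u^{-1/2}$ and $\mathbb E\tau_j^{-1/2}=2\sqrt2$. So the probability that some orthant has no such point is at most
$$2^D\,\mathbb E\exp\Big(-\sqrt n\prod_j\tau_j\Big)\le6^Dn^{-1/4}\le Cn^{-1/20}.$$
Outside this event, $V\in\widehat C$, and Proposition 2.1 gives $S(W)\le d\ell^2+m/n^2$.

As observed in [6], a uniform point of a simplex has Dirichlet barycentric coordinates, so $\mathbb E[\|W\|^2;V\in\widehat C]\le2/(D+2)$. By (1),
$$\mathcal E\le\frac1{2(D+2)}+A^2\big(d\ell^2+m/n^2\big)^\alpha+Cn^{-1/20}\le\frac C{\log n}.\qquad∎$$

### A.4 Proof of Proposition 4.1

The random variables on the right sides of (2) and (3) do not depend on $M$. We hold them and $n$ fixed and let $M\to\infty$. In this subsection, $o(1)$ refers to that limit.

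Call a sample point *ordinary* if $O_i=0$ and, for the sparse padding, also $L_i<0$. Each point is ordinary with probability at least $1/4$, independently of $X_i$ and of its code. Call a probability vector $w$ *admissible* if

- $\sum_iw_iX_i=X$;
- it is supported on ordinary points;
- for the sparse padding, the codes of these points have pairwise disjoint supports.

We first find a good admissible vector, and then show that the Delaunay weights do nearly as well.

**Lemma A.1.** *Let $1\le t\le T$. Except with probability $Cht^{-(d+1)/2}(2+\log t)^d+1/n$, there is an admissible $w$ with $S(w)/h^2+k\|w\|_\infty\le Ct$.*

*Proof.* Put $R=h\sqrt t\le1$, $\tau_j=\min\{X(j),1-X(j)\}$ and $\xi=\prod_{j\le d}\min(\tau_j/R,1)$. Intersect each of the $2^d$ orthants at $X$ with $\{x\in[0,1]^d:\|x-X\|_\infty\le R\}$. Each resulting box has volume at least $R^d\xi$. This is at least $k/(nt)$ unless $\xi<u$, where $u=t^{-1-d/2}$.

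For $0<\theta<1$,
$$\mathbb E\big[(\tau_j/R)^{-\theta};\tau_j<R\big]\le\frac{2R}{1-\theta},\qquad \mathbb E\min(\tau_j/R,1)^{-\theta}\le\frac3{1-\theta}.$$
If $\xi<u$, then some $\tau_j<R$. By independence,
$$\mathbb P(\xi<u)\le u^\theta\sum_j\mathbb E[\xi^{-\theta};\tau_j<R]\le CRu^\theta(1-\theta)^{-d}.$$
Take $1-\theta=1/(2+\log t)$. Then $u^\theta\le e^{1+d/2}u$, and $Ru=ht^{-(d+1)/2}$. This gives the first term of the failure probability.

Now condition on an $X$ with $\xi\ge u$. Let $q=\lfloor k/(2^{d+3}st)\rfloor$, taking $s=1$ for the iid padding. Since $k/t\ge\log^2n$, we have $q\ge ck/t$. Examine the sample points in order. Accept a point if it is ordinary, it lies in a box with fewer than $q$ accepted points, and (for the sparse padding) its code is disjoint from all accepted codes.

The code condition fails with conditional probability at most $s2^dq/k\le1/8$. So, as long as a given box is unfilled, the next point is accepted into it with conditional probability at least $k/(8nt)$. Since $q\le k/(16t)$, comparison with a binomial variable and Chernoff's bound show that the box remains unfilled with probability at most $e^{-k/(64t)}$. Hence all boxes are filled except with probability $1/n$.

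Arrange the accepted points in $q$ disjoint groups, each with one point from every box. Each group has $X$ in its convex hull. Average the $q$ resulting convex combinations. This gives an admissible $w$ with $\|w\|_\infty\le1/q$ and $S(w)\le dR^2$. ∎

**Lemma A.2.** *Let $H_M\to H$ be matrices of a fixed size, and let $b_M\to b$. Suppose that $H$ has full row rank and that $Hu=b$ for a vector $u$ with positive entries. Then for large $M$ there are positive solutions of $H_Mu_M=b_M$ with $u_M\to u$.*

*Proof.* Take $u_M=u+H_M^{\mathsf T}(H_MH_M^{\mathsf T})^{-1}(b_M-H_Mu)$. ∎

In both applications, the columns of $H$ include $(1,X_i,G_i)$ for $i$ in the support of an admissible $w$, and $(0,0,e_j)$ for all $j\le m$. Almost surely $X$ is not in the affine hull of any $d$ of the $X_i$. The vectors $(1,X_i)$ with $w_i>0$ then span $\mathbb R^{1+d}$, so $H$ has full row rank.

**Lemma A.3.** *For either padding, with probability at least $1-C\delta$, every admissible $w$ satisfies*
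$$\limsup_{M\to\infty}Q\le S(w)/h^2+k\|w\|_\infty+C .$$

*Proof for the iid padding.* For a probability vector $v\in\mathbb R^n$, put
$$F(v)=\frac1m\Big\|G-\sum_iv_iG_i\Big\|_1\in[0,2].$$
We work on the intersection of three events:

1. the test point has $O=0$;
2. each of the vectors $\pm e_j$ occurs among the $O_i$;
3. $|F(v)-\frac12-\frac16\|v\|^2|\le C/k$ for all probability vectors $v$.

The first fails with probability at most $2mp\le C\delta$. Since $2mp\le1/2$, the second fails with probability at most $2me^{-np/2}\le1/n$.

For the third, $\mathbb E|G(j)-u|=(1+u^2)/2$ whenever $|u|\le1$, so $\mathbb EF(v)=\frac12+\frac16\|v\|^2$. The function $F$ is an average over $m$ independent coordinates. Let $\sigma_j$ be independent random signs. Symmetrization and the contraction principle [14] give
$$\mathbb E\sup_v|F(v)-\mathbb EF(v)|\le4\,\mathbb E\max_{i\le n}\Big|\frac1m\sum_j\sigma_j\big(G(j)-G_i(j)\big)\Big|\le8\sqrt{\frac{2\log(2n)}m}.$$
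Here we used that a convex function of $v$ is maximized at a vertex of the simplex. By the bounded differences inequality, the supremum exceeds its mean by $\sqrt{2(\log n)/m}$ with probability at most $1/n$. As $m\ge k^2\log n$, the third event fails with probability at most $1/n$.

*Upper bound on the cost.* The constraints on a weight vector $v\ge0$ are
$$\sum_iv_i\,\big(1,\ X_i,\ G_i+aM^2O_i\big)=(1,X,G). \tag{6}$$
Restrict $v$ to the support of $w$ together with one point having $O_i=\pm e_j$, for each $j$ and each sign. Write the weights of the latter points as $u_j^\pm/(aM^2)$. In these variables their columns tend to $(0,0,\pm e_j)$.

Let $y=G-\sum_iw_iG_i$ and $\epsilon>0$. The limiting system has the positive solution consisting of $w$ and $u_j^\pm=\max(\pm y(j),0)+\epsilon$. By Lemma A.2, it is a limit of positive solutions of (6). In particular $V\in\widehat C$ for large $M$.

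Ordinary points have $\|Z_i\|\to0$, and the chosen outliers have $\|Z_i\|^2=(1+o(1))a^2M^2$. So the cost of these solutions tends to $S(w)+a\|y\|_1+2am\epsilon$. By Proposition 2.1, and since $\epsilon$ is arbitrary,
$$\limsup_M\operatorname{cost}(W)\le S(w)+amF(w).$$

*Lower bound on the cost.* Every sample point has $\|Z_i\|^2\ge(1-o(1))a^2M^2\|O_i\|_1$. By (6) and the triangle inequality, $aM^2\sum_iW_i\|O_i\|_1\ge mF(W)$. Since $F$ is bounded,
$$\operatorname{cost}(W)\ge S(W)+amF(W)-o(1).$$
Combine the two bounds, divide by $h^2$, and recall that $am=6kh^2$. Applying event 3 to both $W$ and $w$ gives
$$\limsup_MQ\le S(w)/h^2+k\|w\|^2+C.$$
Finally, $\|w\|^2\le\|w\|_\infty$. ∎

*Proof for the sparse padding.* For each $j\le m$, let $i(j)$ maximize $L_i$ among the sample points with $O_i=0$ and $J_i=j$. We work on the intersection of four events:

1. the test point has $O=0$, and some sample point $i_0$ has $O_{i_0}=1$;
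2. for every $j$, the index $i(j)$ exists and $L_{i(j)}>0$;
3. $L_{i(J)}>L$;
4. every sample code differs from the test code in at least two blocks.

The first fails with probability at most $k/n+e^{-k}$, and the second with probability at most $me^{-n/(4m)}$. Since $(1-L)/2$ is uniform on $[0,1]$, the third fails with probability at most
$$\int_0^1\Big(1-\frac u{2m}\Big)^n\,du\le\frac{2m}n .$$
The fourth fails with probability at most $nsk^{-(s-1)}\le s/n$. The total is at most $Ck/n$.

*Upper bound on the cost.* The constraints on a weight vector $v\ge0$ are
$$\sum_iv_i\,\big(1,\ X_i,\ G_i+M^{L_i}e_{J_i}-aM^4O_i\mathbf 1\big)=\big(1,\ X,\ G+M^Le_J\big). \tag{7}$$
First place weight $M^{L-L_{i(J)}}=o(1)$ on the point $i(J)$. This supplies the term $M^Le_J$ exactly, and the remaining right side tends to $(1,X,G)$.

To represent the remainder, use the following points.

- The points in the support of $w$. They have $L_i<0$, so their columns tend to $(1,X_i,G_i)$.
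- Each point $i(j)$, with additional weight $u_jM^{-L_{i(j)}}$. The column of $u_j$ tends to $(0,0,e_j)$.
- The point $i_0$, with weight $g/(aM^4)$. The column of $g$ tends to $(0,0,-\mathbf 1)$.

The limiting system is solved by $w$ together with
$$g=\|w\|_\infty+2/k,\qquad u=G-\sum_iw_iG_i+g\mathbf 1 .$$
The codes in the support of $w$ are disjoint, so $\sum_iw_iG_i(j)\le\|w\|_\infty+1/k$. Hence every $u_j\ge1/k$. Lemma A.2 now gives nonnegative solutions of (7), and $V\in\widehat C$ for large $M$.

Points with $O_i=0$ have $\|Z_i\|\to0$. Points with $O_i=1$ have $\|Z_i\|^2=(1+o(1))a^2M^4m$. Since $am=h^2k$, Proposition 2.1 gives
$$\limsup_M\operatorname{cost}(W)\le S(w)+h^2\big(k\|w\|_\infty+2\big).$$

*Lower bound on the cost.* Put $g_W=aM^4\sum_iW_iO_i$. The same estimate of $\|Z_i\|^2$ gives
$$\operatorname{cost}(W)\ge S(W)+(1-o(1))\,h^2k\,g_W .$$
Fix any sample index $i$. By event 4, there is a coordinate $j\ne J$ with $\chi_i(j)=1$ and $\chi(j)=0$. In that coordinate of (7), all terms on the left other than $-g_W$ are nonnegative, and they sum to at least $W_i$. The right side is $U(j)\le1/k$. Thus $W_i\le g_W+1/k$ for every $i$, and
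$$k\|W\|^2\le k\|W\|_\infty\le kg_W+1.$$
Together with the two cost bounds, this gives $\limsup_MQ\le S(w)/h^2+k\|w\|_\infty+3$. ∎

*Proof of Proposition 4.1.* Fix an integer $t\in[1,T]$. By Lemmas A.1 and A.3, there is an event on which $\limsup_MQ\le C_0t$, and whose complement has probability at most
$$Cht^{-(d+1)/2}(2+\log t)^d+C\delta .$$
By dominated convergence, the probability that this event occurs and $Q>2C_0t$ tends to zero as $M\to\infty$. Choose $M_0$ so that it is at most $1/n\le\delta$ for all $M\ge M_0$ and all of the finitely many integers $t$. For real $t$, apply the result to $\lfloor t\rfloor\ge t/2$. ∎

### A.5 Proofs of Theorem 4.2 and its corollaries

Integrate the tail bound of Proposition 4.1 against $rt^{r-1}\,dt$ on $[1,T]$. For $0<r\le(d+1)/2$, this gives
$$\mathbb E[Q^r;\ C_1<Q\le C_1T]\le C\big(h\Lambda_r+T^r\delta\big), \tag{8}$$
where $\Lambda_r=1$ if $r<(d+1)/2$, and $\Lambda_r=\log^{d+1}n$ if $r=(d+1)/2$. Taking $t=T$ in the proposition gives
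$$\mathbb P(Q>C_1T)\le Ch(\log n)^{d+2}\big(h^{d+1}+1/k\big)+C\delta. \tag{9}$$

Suppose first that $\alpha\le(d+1)/2$. By (1), the conditional mean squared error is at most
$$\min\big\{1,\ A^2h^{2\alpha}Q^\alpha+Q/(4k)\big\}.$$
Split the expectation at $Q=C_1$ and $Q=C_1T$. Apply (8) with $r=\alpha$ and with $r=1$, and apply (9). Since $h^{2\alpha}T^\alpha\le1$ and $T/k\le1$,
$$\mathcal E\le C\big(h^{2\alpha}+1/k\big)\big(1+h\log^{d+2}n\big)+C\delta .$$
The factor $h\log^{d+2}n$ is bounded because $h\le n^{-\gamma/d}$.

If $\alpha>(d+1)/2$, then $\eta$ is also $(Ad,(d+1)/2)$-smooth. The previous case applies, and $h^{d+1}\le k/n\le\delta$. This proves Theorem 4.2.

For Corollary 4.3, the condition $\alpha<d/4$ means that $2\alpha/(2\alpha+d)<1/3$. Hence $\delta=o(1/k)$.

For the upper bound in Corollary 4.4, use the sparse padding with $k=\lceil n^{\min\{2\alpha/(2\alpha+d),1/2\}}\rceil$. All three terms in Theorem 4.2 are then $O(1/k)$. The lower bound combines Theorem 3.1 with the minimax bound of Section 2.2. ∎

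### A.6 Proof of Theorem 4.5

Put $\rho=h^\alpha$, so that $\rho\asymp k^{-1/2}\asymp n^{-\alpha/(2\alpha+d)}$. Let $\Delta=|\eta(X)-1/2|$ and $E=|\hat\eta(V)-\eta(X)|$. The excess classification risk is
$$2\,\mathbb E\big[\Delta;\ \hat f(V)\ne f^*(X)\big]\le2\,\mathbb E[\Delta;\ E\ge\Delta].$$
We split this expectation according to the value of $Q$.

*The event $Q\le C_1$.* Here the bias is at most $C\rho$, and $\|W\|^2\le C\rho^2$. By Hoeffding's inequality, the probability that $E\ge\Delta$, given the inputs, is at most $C\exp(-c\Delta^2/\rho^2)$. By the margin condition, the contribution is at most
$$C\sum_{j\ge0}(j+1)\rho\,e^{-cj^2}\,\mathbb P\big(\Delta\le(j+1)\rho\big)\le C\rho^{1+\beta}.$$

*The event $C_1<Q\le C_1T$.* Bound $\Delta\mathbb 1\{E\ge\Delta\}$ by $E$. By (1), the conditional mean of $E$ is at most $C\rho(Q^{\alpha/2}+Q^{1/2})$. Both exponents are less than $(d+1)/2$, since $\alpha\le d$. Also $\rho T^{\alpha/2}\le1$ and $\rho T^{1/2}\le C$. By (8), the contribution is at most $C(\rho h+\delta)$.

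*The event $Q>C_1T$.* Both $h^{d+1}$ and $1/k$ are smaller than $\rho$ by a positive power of $n$. By (9), this event has probability at most $C(\rho h+\delta)$.

Finally, $h\le\rho^\beta$ because $\alpha\beta\le1$, and $\delta=h^d\le\rho^{1+\beta}$ because $\alpha(1+\beta)\le d$. The three contributions therefore sum to at most $C\rho^{1+\beta}$. ∎
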